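# Some P-matrix LCPs of bounded width solvable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an exact algorithm for Linear Complementarity Problems (LCPs) with a **P**-matrix of bounded width. This means that the index set can be split recursively so that the resulting off-diagonal blocks have bounded rank. Banded matrices, their inverses and low-rank modifications, and matrices of bounded treewidth are examples. For fixed width, with the splitting given, the running time is polynomial in the input length and in the reciprocal of the *margin*, which measures the relative change in the entries needed to destroy the **P**-property. For pentadiagonal **P**-matrices we obtain polynomial time with no assumption on the margin. For every fixed bandwidth or treewidth we obtain quasi-polynomial time with no such assumption. The last two results extend to sufficient matrices. All bounds are in the bit model; none is strongly polynomial.

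**Mathematics Subject Classification** 90C33

## 1 Introduction

When $M$ is a **P**-matrix, the Linear Complementarity Problem (LCP)

$$0 \le z \perp q + Mz \ge 0 \tag{1}$$

has exactly one solution for every $q$, yet no polynomial algorithm is known for finding it. Much work has therefore gone into identifying matrices for which (1) is tractable for all $q$. Pang and Chandrasekaran [16], Chu [5], and Adler, Cottle and Pang [1] do so through a covering vector that forces Lemke's algorithm to take few pivots. Interior point methods [13] run in time polynomial in the input length and in the handicap of $M$. Recent refinements depend on the square root of the handicap [14], or on its best value under diagonal scaling [9], but these quantities can be exponential in the input length.

A third approach uses sparsity. Gärtner and Sprecher [11] gave a polynomial algorithm for tridiagonal and Hessenberg **P**-matrices. It rests on the fact that a single zero component of $z$ splits such a problem in two. This fails for pentadiagonal matrices, and we know of no earlier polynomial algorithm for that case or for any larger bandwidth.

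We prove three results, in which $L$ is the input length and $n$ is the order of $M$.

- For a **P**-matrix of margin $\varepsilon$, given with a decomposition of width $k$, the LCP is solvable in time $(L/\varepsilon)^{O(k)}$ (Theorem 1). Such a matrix may be dense. Even with constant width and margin, it may have no $n$-step vector and an exponential handicap under every scaling.
- For every pentadiagonal **P**-matrix, the LCP is solvable in polynomial time (Theorem 6).
- For every **P**-matrix of bandwidth or treewidth $k$, the LCP is solvable in time $L^{O(k\log n)}$ (Corollary 11).

We do not settle whether polynomial time is possible for every fixed bandwidth without an assumption on the margin.

The first two results come from one algorithm. It solves a coarse relaxation of (1) by dynamic programming, bisects the intervals used by the relaxed solution, and repeats. Dynamic programming over discretized interfaces is a standard way to obtain *approximate* solutions [2,12], and refining a relaxation where a spurious solution occurs is also familiar [3,7]. Our contribution is to show that, under the hypotheses above, this process reaches the *exact* solution after polynomially many refinements. The third result uses nested bisection, which has been applied to contraction maps in [10]. A quasi-polynomial bound of the same kind is known for stochastic games of bounded treewidth [4].

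**Terminology and notation**

Let $\mathbf N \triangleq \{1,\dots,n\}$ with $n\ge2$, and let $\bar\alpha$ be the complement of $\alpha\subseteq\mathbf N$. The data of the LCP $(q,M)$ are integers of total binary length $L\ge n$. Every subdeterminant of $[I\ M\ q]$ is then at most $2^L$ in absolute value. A rational number is *short* if its denominator is at most $2^L$. An open interval of length at most $2^{-2L}$ contains at most one short number, and continued fractions find it, or show that there is none, in polynomial time [19, Sect. 6.3].

We use the sign-reversal characterization of **P**-matrices [8, Theorem 3.3.4]:

$$M\in\mathbf P \quad\Longleftrightarrow\quad \big[\,x_i(Mx)_i\le0 \text{ for all } i \ \Rightarrow\ x=0\,\big]. \tag{2}$$

For $M\in\mathbf P$, the solution of (1) is denoted by $z^*$. By Cramer's rule, its components are at most $2^L$ and have a common denominator of at most $2^L$. We also use the fact that scalars with $0\le a\perp b\ge0$ and $0\le a'\perp b'\ge0$ satisfy $(a-a')(b-b')\le0$.

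An *$n$-step vector* for $M\in\mathbf P$ is a vector $d>0$ with $(M_{\alpha\alpha})^{-1}d_\alpha\ge0$ for all nonempty $\alpha$. With this covering vector, Lemke's algorithm takes at most $n+1$ pivots [1,16].

A *decomposition* is a rooted binary tree of subsets of $\mathbf N$. Its root is $\mathbf N$, its leaves are the singletons, and every node that is not a leaf is the disjoint union of its two children. Its *width* is the maximum over its nodes $\alpha$ of

$$\operatorname{rank}M_{\alpha\bar\alpha}+\operatorname{rank}M_{\bar\alpha\alpha}.$$

This is a matrix analog of the rank-width of Oum and Seymour [15].

The *margin* $\varepsilon(M)$ of $M\in\mathbf P$ is the supremum of the numbers $\varepsilon\in[0,1]$ such that every $M'$ with $|M'-M|\le\varepsilon|M|$ entrywise belongs to $\mathbf P$. Interval families of **P**-matrices are studied in [18]. The margin is positive because $\mathbf P$ is open.

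## 2 An algorithm for matrices of bounded width

Our first result is the following.

**Theorem 1** *Let $M\in\mathbf P$ be given with a decomposition of width at most $k$, where $k\ge1$. For every $q$, the LCP $(q,M)$ can be solved exactly in time $(L/\varepsilon(M))^{O(k)}$. The algorithm is deterministic and does not need to know $\varepsilon(M)$.*

We begin by writing (1) as a system of local conditions. For a node $\alpha$, let $E_\alpha$ be obtained from $M$ by replacing the blocks $M_{\alpha\alpha}$ and $M_{\bar\alpha\bar\alpha}$ by zero. Thus

$$(E_\alpha z)_\alpha=M_{\alpha\bar\alpha}z_{\bar\alpha},\qquad (E_\alpha z)_{\bar\alpha}=M_{\bar\alpha\alpha}z_\alpha .$$

The range $V_\alpha$ of $E_\alpha$ has dimension at most $k$.

For each node $\alpha\ne\mathbf N$ we introduce two vectors $u^\alpha,v^\alpha\in V_\alpha$, both standing for $E_\alpha z$. The first is used at $\alpha$ and the second at its parent. Put $u^{\mathbf N}=0$. At a node $\alpha$ with children $\beta$ and $\gamma$, we require

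$$
\begin{aligned}
v^\beta_i&=u^\alpha_i+v^\gamma_i && (i\in\beta),\\
v^\gamma_i&=u^\alpha_i+v^\beta_i && (i\in\gamma),\\
u^\alpha_i&=v^\beta_i+v^\gamma_i && (i\in\bar\alpha).
\end{aligned}\tag{3}
$$

At a leaf $\{j\}$, we require

$$u^{\{j\}}_i=m_{ij}z_j\quad(i\ne j),\qquad 0\le z_j\perp q_j+m_{jj}z_j+u^{\{j\}}_j\ge0. \tag{4}$$

For every $y\in\mathbb R^n$, the triple $(E_\alpha y,E_\beta y,E_\gamma y)$ satisfies (3). Hence $z=z^*$ and $u^\alpha=v^\alpha=E_\alpha z^*$ satisfy all these conditions.

Instead of imposing $u^\alpha=v^\alpha$, we compare the two vectors coarsely. A *test* is a pair $(\alpha,f)$ consisting of a node $\alpha\ne\mathbf N$ and a vector $f\in\mathbb Z^n$. Its *true value* is $f^{\mathrm T}E_\alpha z^*$. We fix a set of tests that includes the *coordinate tests*, that is, all pairs in which $f$ is a unit vector. Theorem 1 needs no others, but Sect. 4 will.

Let $\ell\ge L$ be the total length of the data, the decomposition and the tests. Every true value is short and lies in $(-2^{3\ell},2^{3\ell})$.

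For each test we maintain a family of disjoint *cells*, each of which is a point or an open interval. Initially the only cell is $(-2^{3\ell},2^{3\ell})$. An open cell is *split* as follows.

- If its length exceeds $2^{-2L}$, it is replaced by its midpoint and its two open halves.
- Otherwise it is replaced by the short number it contains, or deleted if it contains none.

The true value of a test therefore always lies in one of its cells.

A *relaxed solution* is a solution of (3) and (4) such that, for every test $(\alpha,f)$, the numbers $f^{\mathrm T}u^\alpha$ and $f^{\mathrm T}v^\alpha$ lie in the same cell of that test. We call this cell *occupied*. A relaxed solution always exists, because $z^*$ provides one.

**Refinement Algorithm.** In each round, compute any relaxed solution. If its vector $z$ solves (1), stop. Otherwise split every occupied open cell and start another round.

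We first bound the cost of a round.

**Lemma 2** *Round $r$ can be carried out in time $(r\ell)^{O(k)}$.*

*Proof* In round $r$, each test has at most $2r-1$ cells, and their endpoints have $O(\ell)$ bits. A *region* of a node $\alpha\neq\mathbf N$ is a nonempty subset of $V_\alpha$ obtained by prescribing a cell for each test at $\alpha$. The root has the single region $\{0\}$.

The endpoints of the cells define an arrangement of $O(r\ell)$ hyperplanes in $V_\alpha$. Since $\dim V_\alpha\le k$, it has $(r\ell)^{O(k)}$ faces. The regions are disjoint unions of faces, so the same bound applies to them. They can be listed by imposing the tests one at a time and discarding empty sets. Here and below, systems of weak and strict linear inequalities are solved by linear programming.

We now mark regions, working upward from the leaves. A region of $\{j\}$ is marked if it contains a vector $u^{\{j\}}$ satisfying (4) for some $z_j$. This is decided by two linear systems. A region of a node $\alpha$ with children $\beta,\gamma$ is marked if (3) has a solution with $u^\alpha$ in that region and with $v^\beta,v^\gamma$ in marked regions. This takes one linear system for each triple of regions.

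By induction, the region containing $E_\alpha z^*$ is marked for every $\alpha$. In particular, the region of the root is marked. Tracing the marks downward gives a relaxed solution. Checking $z$ and splitting the cells take polynomial time. □

The relaxed solutions need not approach $z^*$ from one round to the next. What we can control is the discrepancy between $u^\alpha$ and $v^\alpha$ *relative to their errors*. For $0<\delta<1$, call a round *$\delta$-accurate* if every test $(\alpha,f)$, with true value $t^*$, satisfies

$$|f^{\mathrm T}u^\alpha-f^{\mathrm T}v^\alpha|\le\delta\,\min\big\{|f^{\mathrm T}u^\alpha-t^*|,\ |f^{\mathrm T}v^\alpha-t^*|\big\}. \tag{5}$$

**Lemma 3** *The number of rounds that are not $\delta$-accurate is $O(\ell^2/\delta)$.*

*Proof* Suppose that (5) fails for some test. Its occupied cell is then an open interval $C$, and its length $h$ satisfies

$$\operatorname{dist}(t^*,C)<h/\delta. \tag{6}$$

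All open cells of a test arise by repeated halving of the initial interval. They have at most $3\ell+2L+2$ different lengths, and distinct cells of the same length are disjoint. The cells of length $h$ satisfying (6) lie in an interval of length $2h/\delta+2h$, so there are at most $2/\delta+2$ of them.

Unless the algorithm stops, the occupied cell is split and never reappears. Each test therefore violates (5) in at most $(3\ell+2L+2)(2/\delta+2)$ rounds. There are at most $\ell$ tests. □

For a relaxed solution, define the errors

$$x\triangleq z-z^*,\qquad \widehat u^\alpha\triangleq u^\alpha-E_\alpha z^*,\qquad \widehat v^\alpha\triangleq v^\alpha-E_\alpha z^*.$$

The vectors $\widehat u^\alpha,\widehat v^\alpha$ lie in $V_\alpha$ and satisfy (3), with $\widehat u^{\mathbf N}=0$. Comparing (4) with the same conditions for $z^*$ gives

$$\widehat u^{\{j\}}_i=m_{ij}x_j\quad(i\ne j),\qquad x_j\big(m_{jj}x_j+\widehat u^{\{j\}}_j\big)\le0. \tag{7}$$

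In a $\delta$-accurate round, each of $f^{\mathrm T}\widehat u^\alpha$ and $f^{\mathrm T}\widehat v^\alpha$ equals the other multiplied by a factor in $[1-\delta,1+\delta]$.

*Proof of Theorem 1* Use only the coordinate tests, so that $\ell=L^{O(1)}$. Put $\varepsilon=\varepsilon(M)$ and $\delta=\varepsilon/(4n)$. We show that $z=z^*$ in every $\delta$-accurate round.

Fix $i\in\mathbf N$, and direct every edge of the tree toward the leaf $\{i\}$. The edge joining a node $\alpha$ to its parent carries two numbers: $\widehat u^\alpha_i$ at the end $\alpha$, and $\widehat v^\alpha_i$ at the other end. These numbers propagate as follows.

- By (7), the number leaving a leaf $\{j\}\ne\{i\}$ is $m_{ij}x_j$.
- By the $i$th equation of (3), the number leaving a node that is not a leaf is the sum of the numbers arriving there.
- By $\delta$-accuracy, crossing an edge multiplies the number by a factor in $[1-\delta,1+\delta]$.

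A path between two leaves has at most $n$ edges. Consequently,

$$\widehat u^{\{i\}}_i=\sum_{j\ne i}\theta_{ij}m_{ij}x_j,\qquad (1-\delta)^n\le\theta_{ij}\le(1+\delta)^n .$$

In particular, $|\theta_{ij}-1|\le\varepsilon/2$. Do this for every $i$, put $\theta_{ii}=1$, and let $M'=(\theta_{ij}m_{ij})$. Then $M'\in\mathbf P$ by the definition of the margin. The inequalities in (7) read $x_i(M'x)_i\le0$ for all $i$, so $x=0$ by (2).

By Lemma 3, the algorithm stops within $O(n\ell^2/\varepsilon)$ rounds. Lemma 2 gives the time bound. □

*Remark 4* In this proof the discretization error becomes a small relative perturbation of the matrix acting on $z-z^*$. Only the **P**-property of the perturbed matrix is used. No bound is needed on the sensitivity of $z^*$ to $q$, which can be exponential even for bidiagonal matrices of margin 1.

## 3 Discussion with examples

We first describe some matrices of bounded width.

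• *Banded matrices.* Suppose $m_{ij}=0$ for $|i-j|>b$. The *linear decomposition*, whose nodes are the singletons and the sets $\alpha_i\triangleq\{1,\dots,i\}$, has width at most $2b$.

• *Bounded treewidth.* The graph of $M$ joins $i\ne j$ when $m_{ij}\ne0$ or $m_{ji}\ne0$. Take a rooted tree decomposition of this graph with bags of size at most $k+1$, and assign each index to its highest bag. Working upward, at each bag first merge the sets built below it, two at a time, and then add its own indices one at a time. Every set so formed has all its outside neighbors in that bag. The resulting width is at most $2k+2$.

• *Dense matrices.* For $M\in\mathbf P$ we have $(M^{-1})_{\alpha\bar\alpha}=-(M_{\alpha\alpha})^{-1}M_{\alpha\bar\alpha}S^{-1}$, where $S$ is the Schur complement of $M_{\alpha\alpha}$. Inversion therefore preserves width. Adding a matrix of rank $r$ increases the width by at most $2r$.

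We turn to the margin. It is unchanged by transposition and by positive scaling of rows and columns. A nonnegative matrix with positive diagonal has margin 1 if its directed graph has no even cycle, because every term in the expansion of a principal minor is then nonnegative. An example is

$$C=\begin{bmatrix}1&0&K\\K&1&0\\0&K&1\end{bmatrix},\qquad K>2.$$

Joining such directed triangles at single vertices, in the pattern of a tree, gives irreducible matrices of arbitrarily large order, treewidth 2 and margin 1.

A **P**-matrix having $C$ as a principal submatrix has no $n$-step vector, since one would need $d_2\ge Kd_1$, $d_3\ge Kd_2$ and $d_1\ge Kd_3$. The same argument applies to its transpose. Its handicap is also large. Recall that the handicap is the least $\kappa\ge0$ such that

$$x^{\mathrm T}Mx+4\kappa\sum_i\max\{x_i(Mx)_i,0\}\ge0\quad\text{for all }x. \tag{8}$$

Scale the rows of $C$ by $\rho_1,\rho_2,\rho_3>0$. By cyclic symmetry we may assume $\rho_2\ge\rho_1$. The vector $x=(1,-K/2,0)$ then gives $1+4\kappa\ge K^2/4$, which is exponential in the length of $K$.

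The next result shows that **P**-matrices of small margin form a small set.

**Proposition 5** *Let the entries of $M$ in a prescribed set of positions be independent random variables in $[-1,1]$ with densities at most $\phi$, and let the other entries be zero. For $0<\varepsilon\le1$, the probability that $M\in\mathbf P$ and $\varepsilon(M)<\varepsilon$ is at most $2\phi n^2\varepsilon$.*

*Proof* Number the positions $1,\dots,m$, and let $A_0\subseteq\mathbb R^m$ correspond to the **P**-matrices. Principal minors are affine in each entry, so $A_0$ meets every line parallel to a coordinate axis in an interval. Let $A_t$ consist of the points that remain in $A_{t-1}$ under every change of at most $\varepsilon$ in coordinate $t$. As an intersection of translates of $A_{t-1}$, it has the same interval property.

Thus $A_{t-1}\setminus A_t$ meets each line in direction $t$ in a set of length at most $2\varepsilon$, and has probability at most $2\phi\varepsilon$. Finally, every matrix in $A_m\cap[-1,1]^m$ has margin at least $\varepsilon$. □

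Bounded width alone does not make the LCP easy. Given positive integers $a_0,\dots,a_m$, consider the following variant of Chung's reduction [6], with $s_0=0$:

$$
\begin{aligned}
&0\le b_j\perp1-b_j\ge0, && 0\le s_j\perp s_j-s_{j-1}-a_jb_j\ge0\quad(1\le j\le m),\\
&0\le y_1\perp s_m-a_0\ge0, && 0\le y_2\perp a_0-s_m\ge0.
\end{aligned}
$$

It is solvable exactly when some subset of $a_1,\dots,a_m$ sums to $a_0$. In the order $b_1,s_1,\dots,b_m,s_m,y_1,y_2$, its matrix is pentadiagonal. So general pentadiagonal LCPs are NP-hard.

## 4 Removing the margin: pentadiagonal matrices

A matrix is *pentadiagonal* if $m_{ij}=0$ for $|i-j|>2$.

**Theorem 6** *The LCP $(q,M)$ with a pentadiagonal **P**-matrix $M$ can be solved in time polynomial in $L$.*

The proof uses the same algorithm with additional tests. For any $M\in\mathbf P$ and any node $\alpha\ne\mathbf N$, define the *reversal cone*

$$R_\alpha\triangleq\{E_\alpha y:\ y\in\mathbb R^n,\ y_i(My)_i\le0\text{ for all }i\in\alpha\}.$$

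It is a finite union of polyhedral cones and does not depend on $q$. We say that the tests *describe* $R_\alpha$ if, for $u\in V_\alpha$, membership in $R_\alpha$ depends only on the signs ($+$, $-$ or $0$) of the numbers $f^{\mathrm T}u$ over the tests $(\alpha,f)$. This holds, in particular, if the tests include the normals of the equations and inequalities defining each cone in such a union.

**Lemma 7** *Let $M\in\mathbf P$, with any decomposition. If the tests describe $R_\alpha$ for every node $\alpha\ne\mathbf N$, then the Refinement Algorithm stops within $O(\ell^2)$ rounds.*

*Proof* By Lemma 3, it suffices to show that $x=0$ in a $\frac12$-accurate round. In such a round, $f^{\mathrm T}\widehat u^\alpha$ and $f^{\mathrm T}\widehat v^\alpha$ have the same sign for every test. Therefore

$$\widehat u^\alpha\in R_\alpha\ \Rightarrow\ \widehat v^\alpha\in R_\alpha,\qquad\quad \widehat v^\alpha=0\ \Rightarrow\ \widehat u^\alpha=0, \tag{9}$$

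where the second implication uses the coordinate tests.

Let $\alpha$ have children $\beta,\gamma$, and suppose $\widehat v^\beta\in R_\beta$ and $\widehat v^\gamma\in R_\gamma$. We claim that some $y$ satisfies

$$E_\alpha y=\widehat u^\alpha,\quad E_\beta y=\widehat v^\beta,\quad E_\gamma y=\widehat v^\gamma,\quad y_i(My)_i\le0\ \ (i\in\alpha). \tag{10}$$

Let $y'$ and $y''$ witness the two memberships, and choose $y'''$ with $E_\alpha y'''=\widehat u^\alpha$. Put $y=(y'_\beta,y''_\gamma,y'''_{\bar\alpha})$. By construction, the three equations in (10) hold on the index sets $\alpha$, $\bar\beta$ and $\bar\gamma$, respectively. These components determine the remaining ones through (3), which both triples satisfy. So the equations hold in full. For $i\in\beta$, we have $y_i=y'_i$ and

$$(My)_i=(M_{\beta\beta}y_\beta)_i+(E_\beta y)_i=(My')_i .$$

The same reasoning applies on $\gamma$, which proves the claim.

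At a leaf, write $\widehat u^{\{j\}}=E_{\{j\}}y$ and replace $y_j$ by $x_j$. By (7), the resulting vector witnesses $\widehat u^{\{j\}}\in R_{\{j\}}$. Upward induction, using (9) and (10), now gives $\widehat v^\alpha\in R_\alpha$ for every $\alpha\ne\mathbf N$.

We next work downward from $\widehat u^{\mathbf N}=0$. Suppose $\widehat u^\alpha=0$ at a node with children $\beta,\gamma$, and take $y$ as in (10). Then $(My)_\alpha=M_{\alpha\alpha}y_\alpha$, so (2) applied to $M_{\alpha\alpha}$ gives $y_\alpha=0$. Hence $\widehat v^\beta$ vanishes on $\bar\beta$ and $\widehat v^\gamma$ vanishes on $\bar\gamma$. By (3) both vectors are zero, and by (9) so are $\widehat u^\beta$ and $\widehat u^\gamma$.

Thus $\widehat u^{\{j\}}=0$ at every leaf. Now (7) gives $m_{jj}x_j^2\le0$, and so $x=0$. □

The definition presents $R_\alpha$ as a union of exponentially many cones. For a pentadiagonal matrix, polynomially many suffice.

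**Lemma 8** *Let $M$ be a pentadiagonal **P**-matrix with the linear decomposition. Tests describing all its reversal cones can be computed in polynomial time.*

*Proof* For a leaf $\{j\}$, the vector $E_{\{j\}}y$ is a linear function of the pair $(y_j,(My)_j)$. Thus $R_{\{j\}}$ is the image of two explicit cones of dimension at most two.

It remains to treat $\alpha_i$ for $1\le i<n$. Components with indices outside $\mathbf N$ are taken to be zero. Put

$$Q_i\triangleq\{y:\ y_l(My)_l\le0\text{ for }1\le l\le i\},\qquad s_i(y)\triangleq(y_{i-1},y_i,y_{i+1},y_{i+2}).$$

Since $E_{\alpha_i}y$ is a linear function of $s_i(y)$, it suffices to study $s_i(Q_i)$.

*Step 1: the components before a zero.* Let $2\le j<n$ and $y_j=0$. Write $\xi=(y_1,\dots,y_{j-1})$, $A=M_{\alpha_{j-1}\alpha_{j-1}}$ and $c=M_{\alpha_{j-1},j+1}$. The condition $y\in Q_{j-1}$ becomes

$$\xi_l\,(A\xi+y_{j+1}c)_l\le0\qquad(l<j). \tag{11}$$

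Two scalars satisfy $ab\le0$ exactly when $(1-d)a+db=0$ for some $d\in[0,1]$. So the solutions of (11) are the vectors

$$\xi=-y_{j+1}(I-D+DA)^{-1}Dc,$$

where $D$ ranges over the diagonal matrices with diagonal entries in $[0,1]$. The inverse exists by (2).

By continuity in $D$, the values of $y_{j-1}$ attained when $y_{j+1}=1$ form a compact interval $\Theta_j$. For arbitrary $y_{j+1}$, the attainable values form the set $y_{j+1}\Theta_j$. We put $\Theta_0=\Theta_1=\{0\}$.

When $y_{j+1}=1$, the solution set of (11) is compact. It is therefore a finite union of polytopes defined by rows of $I$ and $[A\ c]$. The endpoints of $\Theta_j$ are coordinates of vertices of these polytopes, and so have $O(L)$ bits.

*Step 2: the components after the last zero.* For $0\le j\le i$ and $J\subseteq\{j+1,\dots,i\}$ with $|J|\le3$, let $K(i,j,J)$ be the set of vectors $(y_{j-1},\dots,y_{i+2})$ satisfying

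$$
\begin{aligned}
&y_j=0,\qquad y_{j-1}\in y_{j+1}\Theta_j,\\
&(My)_l=0\quad(j<l\le i,\ l\notin J),\qquad y_l(My)_l\le0\quad(l\in J).
\end{aligned}
$$

These rows of $M$ involve only the listed components. We claim that

$$s_i(Q_i)=\bigcup_{j,J}s_i\big(K(i,j,J)\big). \tag{12}$$

By Step 1, every element of $K(i,j,J)$ extends to an element of $Q_i$. The condition in row $j$, if $j\ge1$, holds because $y_j=0$. This proves one inclusion.

For the other, associate with each $y\in Q_i$ the largest $j\in\{0,\dots,i\}$ such that $y_j=0$, and the set

$$J=\{l:\ j<l\le i,\ (My)_l\ne0\}.$$

Among the vectors $y\in Q_i$ with a given value of $s_i(y)$, choose one with $j$ largest and, subject to this, with $|J|$ smallest. By Step 1, it suffices to prove $|J|\le3$.

Suppose $|J|\ge4$. The vectors $g$ supported on $\{j+2,\dots,i-2\}$ form a space of dimension $i-j-3$. There are at most $i-j-4$ equations

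$$(Mg)_l=0\qquad(j<l\le i,\ l\notin J),$$

so some nonzero $g$ in this space satisfies them. Since $y_l\ne0$ for $j<l\le i$, we may choose the sign of $g$ so that $g_ly_l<0$ for some $l$.

Move along $y+\tau g$, with $\tau\ge0$, until one of the nonzero numbers $y_l$ $(j<l\le i)$ or $(My)_l$ $(l\in J)$ first vanishes. The move changes neither $s_i(y)$ nor the components of index at most $j+1$. It therefore preserves the conditions in rows $1,\dots,j$. It also preserves those in rows $j+1,\dots,i$, because no sign has been reversed and the zero rows remain zero. The new vector lies in $Q_i$ and has either a larger $j$, or the same $j$ and a smaller $J$. This contradiction proves (12).

*Step 3: computation.* There are $O(n^4)$ sets in (12). In each, the equations determine the components $y_l$ with $j<l\le i$ and $l\notin J$, because the corresponding principal submatrix is nonsingular. At most six free components remain, namely $y_{j-1}$, $y_J$, $y_{i+1}$ and $y_{i+2}$.

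Choose a sign for $y_{j+1}$ and, for each $l\in J$, one of the two ways of satisfying $y_l(My)_l\le0$. This writes $K(i,j,J)$ as a union of at most 16 polyhedral cones, each given by at most nine inequalities in the free components. Gaussian and Fourier–Motzkin elimination describe their images in $V_{\alpha_i}$ in polynomial time. The normals of these descriptions, scaled to be integral, are the required tests.

The construction for $i$ needs only $\Theta_0,\dots,\Theta_i$. If $i+1<n$, the next interval is

$$\Theta_{i+1}=\{b:\ (a,b,0,1)\in s_i(Q_i)\text{ for some }a\}.$$

Its endpoints are found by linear programming over the cones in (12). By Step 1 they have $O(L)$ bits in lowest terms, so the numbers do not grow as $i$ increases. □

*Proof of Theorem 6* The linear decomposition has width at most 4. Use the coordinate tests and those of Lemma 8, so that $\ell=L^{O(1)}$. By Lemma 7 there are polynomially many rounds, and by Lemma 2 each takes polynomial time. □

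*Remark 9* Step 1 is where the argument is confined to pentadiagonal matrices. A zero component leaves only a scalar link to the preceding components, and the possible values of that link form an interval. For larger bandwidth the link is a matrix, and we have no polynomial bound on the description of the reversal cones.

## 5 Removing the margin: larger bandwidth

Adler, Cottle and Pang [1, Sect. 5] enlarge their tractable classes by allowing a fixed number of additional rows and columns. For **P**-matrices, bisection permits an enlargement of this kind to be repeated. We define *depth* recursively.

- A **P**-matrix has depth 0 if it is pentadiagonal or is supplied with an $n$-step vector (for its own order $n$).
- It has depth at most $r$ if a principal rearrangement makes it block triangular, with at least two diagonal blocks, each of depth at most $r$.
- It has depth at most $r$ if deleting one row and the corresponding column leaves a matrix of depth at most $r-1$.

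In the next theorem, these reductions and any $n$-step vectors are part of the input and are counted in $L$.

**Theorem 10** *If $M\in\mathbf P$ is given with reductions showing that it has depth at most $r$, then the LCP $(q,M)$ can be solved in time $L^{O(r+1)}$.*

*Proof* We recursively solve problems $(p,A)$, where $A$ is a principal submatrix occurring in the reductions and $p$ is an integer vector with $\|p\|_\infty\le2^h$. The solution of such a problem has a common denominator of at most $2^L$ and components of at most $n2^{L+h}$. In the first case of the definition, we use Theorem 6 or Lemke's algorithm.

If $A$ is block triangular, we solve the diagonal blocks in order. Each new constant vector is determined by $p$ and by part of the solution of $(p,A)$. After clearing denominators, its entries have $h+O(L)$ bits.

Suppose that index $i$ is deleted. For $t\ge0$, let $z(t)$ have $z_i(t)=t$ and satisfy the complementarity conditions at all other indices. It is unique and is found by one recursive call. Put $\varphi(t)=(p+Az(t))_i$. Applying (2) to $z(t)-z(t')$ gives

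$$(t-t')\big(\varphi(t)-\varphi(t')\big)>0\qquad(t\ne t').$$

If $\varphi(0)\ge0$, then $z(0)$ is the solution. Otherwise the $i$th component of the solution is the unique zero of the increasing function $\varphi$, and it is a short number. It is found by $O(h+L)$ bisection steps at dyadic points, followed by a continued fraction computation. One more call gives the other components. After clearing denominators, all the constant vectors again have entries of $h+O(L)$ bits.

Every reduction lowers the order, so $h=O(nL)$ throughout. At most $2n$ submatrices occur, and each is called at most $(O(nL))^r$ times. This proves the bound. □

In particular, a **P**-matrix obtained by bordering a pentadiagonal matrix with a fixed number of arbitrary rows and columns gives a polynomially solvable LCP. Balanced reductions give the following.

**Corollary 11** *Let $M\in\mathbf P$ and $k\ge1$. The LCP $(q,M)$ can be solved in time $L^{O(k\log n)}$ if either*

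*(i) $m_{ij}=0$ whenever $j>i+k$, or*

*(ii) the graph of $M$ has treewidth at most $k$.*

*Proof* In case (i), deleting at most $k$ consecutive middle indices leaves a block triangular matrix whose diagonal blocks have order at most $n/2$. In case (ii), some set of at most $k+1$ vertices leaves components of order at most $n/2$ when deleted [17]. Such a set can be found by enumeration. Both hypotheses pass to the blocks, so the depth is $O(k\log n)$. □

Finally, we relax the **P**-property. By Väliaho's theorem [20], $M$ is sufficient exactly when (8) holds for some $\kappa\ge0$. Sufficient matrices have nonnegative principal minors, and so $M+\eta I\in\mathbf P$ for all $\eta>0$ [8, Chap. 3].

**Corollary 12** *Theorem 6 and Corollary 11 remain valid for sufficient matrices, in the sense that one either finds a solution or determines that none exists.*

*Proof* Every subdeterminant of $[I\ \ M+\eta I\ \ q]$ is an integer polynomial in $\eta$ whose coefficients have absolute sum at most $2^{2L}$. Unless it is identically zero, it has no root in $(0,\eta_0]$, where $\eta_0=2^{-2L-1}$.

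Solve the LCP $(q,M+\eta_0I)$, whose matrix has the same off-diagonal pattern as $M$. The complementary basis obtained is feasible for all $\eta\in(0,\eta_0]$. It gives the solution $z(\eta)$ of $(q,M+\eta I)$ as a rational function, computable in polynomial time. If $z(\eta)$ has a finite limit as $\eta\downarrow0$, that limit solves $(q,M)$.

Conversely, suppose $\bar z$ solves $(q,M)$. Put $z=z(\eta)$ and $x=z-\bar z$. Complementarity gives

$$x_i(Mx)_i\le-\eta z_i(z_i-\bar z_i)\le\eta\,\bar z_i^2/4 .$$

Substitution in (8) yields $z^{\mathrm T}(z-\bar z)\le\kappa\|\bar z\|_2^2$. Thus $z(\eta)$ is bounded and, being rational, has a finite limit. □
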